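# Quantile Ensembles of Many Sizes: Regret Bounds that Follow the Variance Profile of an MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-dependent regret bounds for finite-horizon Markov Decision Processes (MDPs) have a leading term of the form $\sqrt{\mathbb V\cdot HSA\cdot K}$, which charges one variance parameter $\mathbb V$ to every state, action and step. We replace it by $\Gamma\sqrt K$, where $\Gamma=\max_d\sum_x\sigma(x)\sqrt{d(x)}$ weighs the standard deviation of each state-action-step triple $x$ by how often it can be visited. This can be smaller by a factor of $\sqrt{HSA}$. Our algorithm combines Quantile of Means ensembles of several sizes. Its leading term has no $\log K$ factor and is never worse than $\sqrt{\mathbb VHSAK\log(1/\delta)}$ in order, and its additive term is $\tilde O(H^2SA)$. We also determine, up to a universal constant and for large $K$, the minimax regret under any prescribed positive profile of variances with bounded total range.

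## 1 Introduction

Randomness in a reinforcement learning (RL) problem is seldom spread evenly. Many transitions are nearly deterministic, and many noisy ones are hard to reach. A learner should pay a statistical price only where noise is both present and accessible.

Existing guarantees express this only in part. For an MDP with $S$ states, $A$ actions and horizon $H$, Cassel and Rosenberg [2026] prove that their Quantile of Means (QoM) algorithm has, over $K$ episodes and with probability $1-\delta$, regret

$$O\Big(\sqrt{\min\{\mathbb Q^\star,HV^\star\}\,HSAK}\;\kappa+H^3S^2A\kappa^3\Big),\qquad \kappa\asymp\log(HSAK/\delta).\tag{1}$$

Here $V^\star$ is the optimal loss, and $\mathbb Q^\star$ adds up the largest variance at each step. Zhang et al. [2024] have a smaller additive term, and Zamir et al. [2026] remove the logarithms from the worst-case leading term. All three leading terms keep the factor $\sqrt{HSA}$, even if only one transition is random.

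This paper replaces that factor and the variance parameter by a single quantity $\Gamma$, which depends on where the variance is located.

**Contributions.**

1. **A smaller leading term.** For $\delta\le1/(HSA)$ the regret is $O(\Gamma\sqrt{K\log(e/\delta)}+H^2SA\kappa^2)$. For larger $\delta$, the bound grows by at most a polylogarithm of $HSA$ (Theorem 2).
2. **No loss on other instances.** For every $\delta$, the same theorem improves both terms of (1) and recovers the other two bounds, up to logarithms in the additive term (Corollary 3).
3. **The minimax rate of a variance profile.** If the standard deviations at step $h$ are bounded by a vector $\bar\sigma_h$, the minimax expected regret for large $K$ is $\Theta(\sqrt K\sum_h\|\bar\sigma_h\|_2)$. One algorithm attains this rate for all admissible profiles as $K\to\infty$ (Theorem 4).

Sums resembling $\Gamma$ arise as an intermediate step in Bernstein-type analyses, multiplied by a confidence factor that grows with $K$. The usual way to remove this factor is to let optimism fail occasionally, at a rate tuned to the final regret. In our case the final regret is unknown, and knowing $\mathbb V$ would not determine it. We therefore plan at many levels of optimism and choose among them with a penalty calibrated by the learner's past prediction errors.

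### 1.1 Related work

**Variance-dependent regret.** The worst-case rate is $\sqrt{H^3SAK}$ [Azar et al., 2017, Domingues et al., 2021]. Zanette and Brunskill [2019] and Zhou et al. [2023] give variance-dependent refinements. Zhang et al. [2024] prove $\tilde O(\sqrt{\mathrm{var}\cdot HSAK}+H^2SA)$ for a total-variance parameter $\mathrm{var}$, and show that an additive term of this order is unavoidable. We borrow their disjoint doubling blocks and their union bound over histories of dataset sizes.

**Removing logarithms.** MOSS [Audibert and Bubeck, 2009] removes the logarithm in bandits, and Lattimore [2015] gives a version with unequal weights on the arms. Lee and Oh [2025] trade a bonus $\rho/n$ against an optimism error of order $\sigma^2/\rho$. Zamir et al. [2026] weigh such errors by occupancy and obtain expected regret $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$. We use all of these ideas.

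**Ensembles.** The QoM estimator, its optimism through Feige's inequality, and its use in value iteration are due to Cassel and Rosenberg [2026], building on Cassel et al. [2025]. Their bandit theorem depends on the sum of the arm variances, with a factor $\sqrt{\log(AK/\delta)}$. Their MDP theorem has no such refinement.

**Penalized optimism.** Adding a complexity penalty to an optimistic value goes back to Bartlett and Tewari [2009] and Maillard et al. [2013]. The latter also compare predicted with realized returns.

## 2 The Multi-Size QoM Estimator

Fix $\delta\in(0,1]$, let $\iota=2+\log(1/\delta)$, and let $\kappa\ge\iota$. Let $\mathcal B$ be the set of powers of two in $[2^{10}\iota,\,2^{11}\kappa]$.

Consider a nonnegative sample $Y=(Y_1,\dots,Y_n)$, where $n$ is a power of two. For $B\in\mathcal B$ with $B\le n$, cut it into $B$ consecutive batches of size $m=n/B$, with averages $\bar Y_1,\dots,\bar Y_B$. The QoM estimate at level $1/64$ is

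$$q_B(Y)=\frac m{m+1}\times\big(\text{the }(B/64)\text{-th smallest of }\bar Y_1,\dots,\bar Y_B\big).$$

A large ensemble rarely overshoots the mean, but has a large downward bias. We let all sizes compete and handicap the small ones. For $\rho>0$, define

$$\hat\mu_\rho(Y)=\max\Big\{0,\ \max_{B\in\mathcal B,\,B\le n}\Big(q_B(Y)-\frac{\rho\,e^{-B/256}}n\Big)\Big\}.\tag{2}$$

The estimate is $0$ if no $B$ qualifies, and in particular for an empty sample. It is nondecreasing in each $Y_i$.

**Lemma 1.** *For each power of two $n$, let $Y^{(n)}$ consist of $n$ i.i.d. nonnegative variables with mean $\mu$ and variance $\sigma^2$. For $B\in\mathcal B$ with $B\le n$, let $T_{n,B}$ be the $(B/128)$-th largest of the deviations $|\bar Y_b-\mu|$, and let $\tau_{n,B}=52\sigma\sqrt{B/n}$. Then for all $\rho,\epsilon>0$:*

1. *(Overshoot)* $\ \sum_n\mathbb E\big(\hat\mu_\rho(Y^{(n)})-\mu\big)_+\le\delta\sigma^2/(32\rho)$.
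2. *(Spread)* $\ \sum_{n,B}n\,\mathbb E\big(T_{n,B}-\tau_{n,B}-\epsilon\big)_+\le\delta\sigma^2/(32\epsilon)$.

The proof is in Appendix A.1. Both sums cover all sample sizes without a logarithmic cost. The estimator uses no variance estimate. Its handicap does depend on $n$, so unlike plain QoM it is not strictly bonus-free.

## 3 Setting and Notations

**MDP.** We use the model of Cassel and Rosenberg [2026]. Each episode starts at a fixed state $s_1$ and lasts $H$ steps. We call a triple $x=(s,a,h)$ a *row* and write $X=HSA$. A visit to $x$ produces a loss $L$ with mean $\ell(x)$ and an independent next state $s'\sim P_x$.

**Assumption (bounded total loss).** Losses are nonnegative, and under every policy the total loss $\mathsf L$ of an episode is at most $H$ almost surely.

States and rows that no policy reaches play no role, and we leave them out of the analysis. All value functions then lie in $[0,H]$.

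**Policies and regret.** Policies are deterministic and Markov. Let $V_h^\pi$ be the loss-to-go of $\pi$, and let $d^\pi(x)$ be the probability that $\pi$ visits $x$. Let $\pi^\star$ be optimal from every state, with values $V_h^\star$. Abbreviate $V^\pi=V_1^\pi(s_1)$ and $V^\star=V_1^\star(s_1)$. Then

$$\mathrm{regret}_K=\sum_{k=1}^K\mathrm{gap}(\pi^k),\qquad \mathrm{gap}(\pi)=V^\pi-V^\star=\langle d^\pi,\ell\rangle-V^\star.$$

We extend $\mathrm{gap}$ affinely to the convex hull $\Omega$ of the vectors $d^\pi$.

**Additional notation.** For a function $f$ of the state, $P_xf$ and $\mathrm{Var}_x(f)$ are its mean and variance under $P_x$. At a row $x=(s,a,h)$, the variable $L+V_{h+1}^\star(s')$ has mean $Q^\star(x)$ and variance $\sigma^2(x)$. We set $\sigma=0$ on unreachable rows, and define

$$\mathrm{var}(\pi)=\langle d^\pi,\sigma^2\rangle,\qquad\mathbb Q^\star=\sum_h\max_{s,a}\sigma^2(s,a,h),\qquad\|\sigma_h\|_2^2=\sum_{s,a}\sigma^2(s,a,h).$$

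From now on $\kappa=\iota+\log(4HSAK)$ and $J=1+\lceil\log_2K\rceil$. We write $\log_+z=\log\max\{1,z\}$. The letter $C$ denotes a universal constant that may change between occurrences.

## 4 Algorithm and Main Result

The algorithm takes a weight vector from

$$\mathcal W=\Big\{\omega:\ \sum_x\omega(x)=1,\ \ \omega(x)\ge\tfrac1{2X}\text{ for all }X\text{ rows}\Big\}.$$

Without prior knowledge one uses uniform weights. The levels of optimism and the penalty function are

$$\Lambda=\{2^jHX:\ j=1,\dots,J\},\qquad\phi(z)=\big(1+\iota^{-1}\log_+z\big)^{3/2}.$$

**Algorithm 1.** The input is $\delta$, $K$ and $\omega\in\mathcal W$. Each row starts with an empty dataset $\mathcal D(x)$ and an empty buffer. Set $W_0=0$. In episode $k$:

1. Set $G_k=\max\{HX,W_0,\dots,W_{k-1}\}$.
2. For each $\lambda\in\Lambda$, start from $\hat V^\lambda_{H+1}=0$ and compute, for $h=H,\dots,1$,
$$\hat Q^\lambda(x)=\min\Big\{H,\ \hat\mu_{\lambda\omega(x)}\Big(\big(L+\hat V^\lambda_{h+1}(s')\big)_{(L,s')\in\mathcal D(x)}\Big)\Big\},\qquad\hat V_h^\lambda(s)=\min_a\hat Q^\lambda(s,a,h).$$
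3. Let $\lambda_k$ attain the *index*
$$I_k=\min_{\lambda\in\Lambda}\Big\{\hat V_1^\lambda(s_1)+\frac{G_k}K\,\phi(\lambda/G_k)\Big\}.$$
4. Play the greedy policy $\pi^k$ of $\hat Q^{\lambda_k}$, breaking ties in a fixed order. Observe its total loss $\mathsf L_k$ and set $W_k=W_{k-1}+\mathsf L_k-I_k$.
5. Append each observed pair $(L,s')$ to the buffer of its row. When a buffer holds $\max\{1,2|\mathcal D(x)|\}$ pairs, its contents replace $\mathcal D(x)$ and it is emptied.

The quantity $G_k$ records how far realized losses have exceeded the indices. Strong optimism is cheap while $G_k$ is small, and becomes expensive as $G_k$ grows. Each episode requires $J$ runs of value iteration.

**Main result.** Our complexity measure and its localized version are

$$\Gamma=\max_{d\in\Omega}\sum_x\sigma(x)\sqrt{d(x)},\qquad\Gamma_K=\max_{d\in\Omega}\Big\{\sum_x\sigma(x)\sqrt{d(x)}-\frac{\sqrt{K\iota}}{\kappa^3}\,\mathrm{gap}(d)\Big\}.$$

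The second discounts policies that are clearly suboptimal. Taking $d=d^{\pi^\star}$ shows that $\sqrt{\mathrm{var}(\pi^\star)}\le\Gamma_K\le\Gamma$. The weights enter the bound through

$$\nu=\sum_x\frac{d^{\pi^\star}(x)\sigma^2(x)}{\omega(x)}\le2X\,\mathrm{var}(\pi^\star).$$

**Theorem 2.** *Let $\gamma\ge\Gamma_K$ and $\Phi=\phi(\nu/\gamma^2)$, with $0/0=0$. Then $\Phi\le\phi(2HSA)$. Both in expectation and with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{regret}_K\le C\,\Phi\,\gamma\sqrt{K\iota}+C\,\Phi^2H^2SA\,\kappa^2.$$

The algorithm does not use $\gamma$, so it may be chosen separately for each MDP. To compare with earlier bounds, let $\mathbb V=\max_\pi\{\mathrm{var}(\pi)-4H\,\mathrm{gap}(\pi)\}$. Lemma 11 in the appendix gives

$$\mathbb V\le\min\Big\{\mathbb Q^\star,\ HV^\star,\ \max_\pi\mathrm{var}(\pi),\ 2\max_\pi\mathrm{Var}_\pi(\mathsf L)\Big\}.$$

The first two entries appear in (1). The last two correspond to the variance parameter of Zhang et al. [2024].

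**Corollary 3.** *Each of the following holds in expectation and with probability at least $1-\delta$.*

1. *If $\delta\le1/(HSA)$, then $\mathrm{regret}_K\le C\,\Gamma_K\sqrt{K\iota}+CH^2SA\kappa^2$.*
2. *For every $\delta$, $\ \mathrm{regret}_K\le C\sqrt{\mathbb V\,HSAK\iota}+CH^2SA\kappa^3$.*

*Proof.* In the first case $\iota\ge\log(2X)$, so $\gamma=\Gamma_K$ gives $\Phi\le2^{3/2}$. For the second, Cauchy–Schwarz gives

$$\sum_x\sigma(x)\sqrt{d(x)}\le\sqrt{X(\mathbb V+4H\,\mathrm{gap}(d))}\le\sqrt{X\mathbb V}+2\sqrt{HX\,\mathrm{gap}(d)}.$$

By AM–GM, $\gamma=\sqrt{2X\mathbb V}+HX\kappa^3/\sqrt{K\iota}$ is at least $\Gamma_K$. Since $\mathrm{var}(\pi^\star)\le\mathbb V$, we have $\nu\le\gamma^2$, and so $\Phi=1$. ∎

The gain of $\Gamma$ over $\sqrt{\mathbb VHSA}$ can be polynomial, for two different reasons.

- **Sparse noise.** Cauchy–Schwarz within each step gives $\Gamma\le\sum_h\|\sigma_h\|_2$. If only one row is noisy and $\pi^\star$ always visits it, then $\Gamma=\sqrt{\mathbb V}$, which saves the whole factor $\sqrt{HSA}$.
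- **Rare states.** Suppose no policy reaches $s$ at step $h$ with probability above $p_h(s)$. Then $\Gamma\le\sum_{h,s}\big(p_h(s)\sum_a\sigma^2(s,a,h)\big)^{1/2}$. If $p_h(s)=O(s^{-3})$, this is bounded independently of $S$.

The first of these estimates is sharp. Call $\bar\sigma$ a *profile* if it vanishes on the rows $(s,a,1)$ with $s\ne s_1$, is positive elsewhere, and satisfies $\sum_h\max_{s,a}\bar\sigma(s,a,h)\le H$. Let $\bar\sigma_{\min}$ be its least positive entry and let $\Sigma=\sum_h\|\bar\sigma_h\|_2$. Let $\mathcal M(\bar\sigma)$ be the class of MDPs with $\sigma\le\bar\sigma$.

**Theorem 4.** *Let $A\ge2$ and let $\bar\sigma$ be a profile.*

1. *If $K\ge\max_h\|\bar\sigma_h\|_2^2/\bar\sigma_{\min}^2$, then*
$$\frac{\Sigma\sqrt K}{32}\le\inf_{\text{algorithms}}\ \sup_{\mathcal M(\bar\sigma)}\mathbb E\,\mathrm{regret}_K\le C\,\Sigma\sqrt K+CH^2SA\log^2(2HSAK).$$
2. *There is an algorithm that knows only $H,S,A,K$ and has $\mathbb E\,\mathrm{regret}_K\le(C\Gamma+o(1))\sqrt K$ as $K\to\infty$. The $o(1)$ term is uniform over all MDPs of the given size.*

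The proof is in Appendix B. We do not know whether $\Phi$ can be removed at every finite $K$ when the profile is unknown.

## 5 Ensembles as a Tool for Near-Optimism

We decompose the regret around the index:

$$\mathrm{regret}_K=\sum_k\underbrace{(V^{\pi^k}-I_k)}_{\text{bias}}+\sum_k\underbrace{(I_k-V^\star)}_{\text{optimism}}.\tag{3}$$

The optimism term may be positive. This section bounds the overshoot of each fixed level $\lambda$.

For each row, draw in advance an independent sequence of i.i.d. pairs $(L,s')$, and let the $j$-th visit reveal the $j$-th pair. For $n\in\mathcal N=\{1,2,4,\dots,2^{J-1}\}$, *block* $(x,n)$ consists of the pairs numbered $n,\dots,2n-1$. The blocks are independent. A dataset of size $n$ is exactly block $(x,n)$, and it serves at most $2n$ visits. The empty dataset serves at most one visit.

A *size vector* $\mathbf n$ assigns each row a size in $\{0\}\cup\mathcal N$. Let $\hat V^{\mathbf n,\lambda}$ and $\pi^{\mathbf n,\lambda}$ be the values and greedy policy computed from the corresponding blocks. For fixed $(\mathbf n,\lambda)$, their components at steps after $h$ depend only on blocks at steps after $h$.

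**Lemma 5 (Near-optimism).** *For each $\lambda\in\Lambda$ there is a random variable $\mathcal U_\lambda\ge0$ with $\mathbb E\,\mathcal U_\lambda\le\delta\nu/(12\lambda)$ such that $\hat V_1^{\mathbf n,\lambda}(s_1)\le V^\star+\mathcal U_\lambda$ for all $\mathbf n$.*

*Proof.* We construct an upper envelope that does not depend on $\mathbf n$. Set $\bar V_{H+1}=0$. For $x=(s,\pi_h^\star(s),h)$, define

$$u(x)=\max_{n\in\mathcal N}\Big(\hat\mu_{\lambda\omega(x)}\big((L+\bar V_{h+1}(s'))_{\text{block }(x,n)}\big)-\ell(x)-P_x\bar V_{h+1}\Big)_+,$$

$$\bar V_h(s)=\min\{H,\ \ell(x)+P_x\bar V_{h+1}+u(x)\}.$$

Backward induction and monotonicity of (2) give $\hat V^{\mathbf n,\lambda}\le\bar V$ for every $\mathbf n$. They also give $V_h^\star\le\bar V_h\le H$.

The difference $U_h=\bar V_h-V_h^\star$ satisfies $0\le U_h(s)\le P_xU_{h+1}+u(x)$. Set $\mathcal U_\lambda=\sum_xd^{\pi^\star}(x)u(x)$. Unrolling gives $U_1(s_1)\le\mathcal U_\lambda$, and Lemma 10 gives

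$$\sum_xd^{\pi^\star}(x)\mathrm{Var}_x(U_{h+1})\le4H\,\mathcal U_\lambda.$$

The function $\bar V_{h+1}$ is independent of the blocks of $x$. Lemma 1 and $\lambda\omega(x)\ge H$ therefore imply

$$\mathbb E[u(x)\mid\bar V_{h+1}]\le\frac{\delta\,\big(2\sigma^2(x)+2\mathrm{Var}_x(U_{h+1})\big)}{32\lambda\omega(x)}\le\frac{\delta\sigma^2(x)}{16\lambda\omega(x)}+\frac{\mathrm{Var}_x(U_{h+1})}{16H}.$$

In particular $\mathbb E\,\mathcal U_\lambda$ is finite. Summing against $d^{\pi^\star}$ gives $\mathbb E\,\mathcal U_\lambda\le\delta\nu/(16\lambda)+\mathbb E\,\mathcal U_\lambda/4$, which rearranges to the claim. ∎

## 6 Regret Analysis

Fix $\gamma$ and $\Phi$ as in Theorem 2. The bound $\Phi\le\phi(2X)$ follows from $\nu\le2X\,\mathrm{var}(\pi^\star)\le2X\gamma^2$. Set

$$R=\gamma\sqrt{K\iota}+\Phi HX\kappa^2,\qquad c=\frac1{400},\qquad\beta=\frac\iota{\kappa^3},\qquad\theta=\frac c{H\Phi}.$$

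Our goal is $\mathrm{regret}_K\le C\Phi R$. Call a nonnegative random variable $\Xi$ *small* if $\mathbb E\,\Xi\le CR$ and $\Pr(\Xi>CR)\le\delta/5$.

Let $\phi_k=\phi(\lambda_k/G_k)$. Since $\lambda_k/G_k\le4K$, both $\phi_k$ and $\Phi$ lie in $[1,(\kappa/\iota)^{3/2}]$. Hence

$$\beta\le\beta\phi_k\le1/\Phi.\tag{4}$$

Call episode $k$ *late* if $G_k\ge R$, and let $\bar G=\max\{R,W_1,\dots,W_K\}$. Then $G_k\le\bar G$ for all $k$.

The analysis uses $\Gamma_K$ through a dual description, which assigns a deterministic error tolerance to each row.

**Lemma 6 (Tolerances).** *There are numbers $\epsilon(x)>0$ such that*

$$\iota\sum_x\frac{\sigma^2(x)}{\epsilon(x)}\le\frac{8R}c,\qquad\langle d^\pi,\epsilon\rangle\le c\Big(\frac{2R}K+\beta\,\mathrm{gap}(\pi)\Big)\quad\text{for all }\pi.$$

*Proof.* For a positive vector $t$ and $d\in\Omega$, let

$$g(t,d)=\sum_x\Big(\frac{\iota\sigma^2(x)}{4t(x)}+Kd(x)t(x)\Big)-\beta K\,\mathrm{gap}(d).$$

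This function is convex in $t$ and affine in $d$, and $\max_d\inf_tg=\Gamma_K\sqrt{K\iota}\le R$. By the minimax theorem, some $t$ satisfies $g(t,d)\le2R$ for all $d$. Let $\epsilon=ct$. Taking $d=d^{\pi^\star}$ gives the first claim, and taking $d=d^\pi$ gives the second. ∎

Let $\hat V^k$ be the values computed at level $\lambda_k$ in episode $k$. Define

$$\tilde V_h^k=\min\{\hat V_h^k,V_h^{\pi^k}\},\qquad D_h^k=V_h^\star-\tilde V_h^k\in[-H,H].$$

For $x=(s,\pi_h^k(s),h)$, define the Bellman error and its excess over the tolerance:

$$e^k(x)=\big(\ell(x)+P_x\tilde V_{h+1}^k-\tilde V_h^k(s)\big)_+,\qquad f^k(x)=\big(e^k(x)-\phi_k\epsilon(x)-\theta\,\mathrm{Var}_x(D_{h+1}^k)\big)_+.$$

Both lie in $[0,H]$ and are determined before episode $k$. Let $F_k=\langle d^{\pi^k},f^k\rangle$. Finally, let $M_k=\sum_{j\le k}(\mathsf L_j-V^{\pi^j})$ and $\bar M=\max_{k\le K}|M_k|$.

The next three lemmas are proved in Sections 6.1–6.3.

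**Lemma 7 (Bias).** *In every late episode,*

$$V^{\pi^k}-I_k\le2F_k+\frac{2c}\Phi\,\mathrm{gap}(\pi^k)+\frac{4c}\Phi(I_k-V^\star)_+.$$

**Lemma 8 (Total excess).** *There are small $\Xi_1,\Xi_2,\Xi_3$ such that*

$$\sum_{k\text{ late}}F_k\le C\big(R+R^{1/3}\bar G^{2/3}+\Xi_1+\Xi_2+\Xi_3\big).$$

**Lemma 9 (Noise).** *There is a small $\Xi_4$ such that $\bar M\le R+(20c/\Phi)\,\mathrm{regret}_K+\Xi_4$.*

**Proof of Theorem 2.** We first bound the optimism term. Let $\lambda^\star$ be the least element of $\Lambda$ that is at least $K\nu/R$. It exists because $\nu\le2XH^2$, so $K\nu/R\le2KH$. By Lemma 5, $\Xi_0=K\mathcal U_{\lambda^\star}$ has mean at most $\delta R/12$, and it is small by Markov's inequality. Since $\iota\ge2$,

$$\lambda^\star/R\le\max\{2HX/R,\ 2K\nu/R^2\}\le\max\{1,\nu/\gamma^2\}.$$

Differentiation shows that $G\mapsto G\phi(\lambda^\star/G)$ is nondecreasing, again because $\iota\ge2$. Thus $G_k\phi(\lambda^\star/G_k)\le\bar G\phi(\lambda^\star/\bar G)\le\Phi\bar G$. Using $\lambda^\star$ as a candidate in the definition of $I_k$ gives

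$$\sum_k(I_k-V^\star)_+\le\Xi_0+\Phi\bar G.\tag{5}$$

The bias term in (3) equals $W_K-M_K\le\bar G+\bar M$. Therefore

$$\mathrm{regret}_K\le2\Phi\bar G+\bar M+\Xi_0.\tag{6}$$

It remains to bound $\bar G$. Episode 1 is not late, and the late episodes form a final segment. If $k$ is not late, then $W_k\le G_k+H\le2R$. Summing the increments of $W$ after the last such episode gives

$$\bar G\le2R+2\bar M+\sum_{k\text{ late}}(V^{\pi^k}-I_k)_+.$$

Write $\Xi=\Xi_0+\dots+\Xi_4$. Lemmas 7 and 8, together with (5), yield

$$\bar G\le C(R+\Xi)+CR^{1/3}\bar G^{2/3}+4c\,\bar G+2\bar M+\frac{2c}\Phi\,\mathrm{regret}_K.$$

By Young's inequality the second term is at most $\bar G/4+CR$, and $4c\le1/4$. Hence

$$\bar G\le C(R+\Xi)+4\bar M+\frac{4c}\Phi\,\mathrm{regret}_K.$$

Substituting into (6) and applying Lemma 9,

$$\mathrm{regret}_K\le C\Phi(R+\Xi)+9\Phi\bar M+8c\,\mathrm{regret}_K\le C\Phi(R+\Xi)+188c\,\mathrm{regret}_K.$$

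Since $188c<1/2$, we obtain $\mathrm{regret}_K\le C\Phi(R+\Xi)$ almost surely. Both claims follow because $\Xi$ is a sum of five small variables. ∎

### 6.1 Proof of Lemma 7 (Bias)

Let $\mathcal E=\langle d^{\pi^k},e^k\rangle$. Unrolling the definition of $e^k$ along $\pi^k$ gives

$$V^{\pi^k}-\hat V_1^k(s_1)\le V^{\pi^k}-\tilde V_1^k(s_1)\le\mathcal E.$$

Since $V_h^\star(s)\le Q^\star(x)$, we have $D_h^k(s)\le P_xD_{h+1}^k+e^k(x)$. Also $-D_1^k(s_1)\le I_k-V^\star$. Lemma 10 then gives

$$\sum_xd^{\pi^k}(x)\mathrm{Var}_x(D_{h+1}^k)\le4H\mathcal E+2H(I_k-V^\star)_+.$$

By the definition of $f^k$,

$$\mathcal E\le F_k+\phi_k\langle d^{\pi^k},\epsilon\rangle+4H\theta\,\mathcal E+2H\theta\,(I_k-V^\star)_+.$$

We rearrange using $4H\theta\le1/2$, and apply Lemma 6 and (4):

$$\mathcal E\le2F_k+\frac{4cR\,\phi_k}K+\frac{2c}\Phi\,\mathrm{gap}(\pi^k)+\frac{4c}\Phi(I_k-V^\star)_+.$$

Finally, $V^{\pi^k}-I_k\le\mathcal E-G_k\phi_k/K$. In a late episode $G_k\ge4cR$, so the penalty cancels the second term. ∎

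### 6.2 Proof of Lemma 8 (Total Excess)

**Step 1: a single visit.** For a block $(x,n)$ and $B\le n$, let $T_{x,n,B}$ and $\tau_{x,n,B}$ be the quantities of Lemma 1 for the sample $Y_i=L_i+V^\star_{h+1}(s_i')$. For a function $D$ of the state, let $\bar D_b$ be the average of $D(s_i')$ over batch $b$, and define

$$g_b=\big(\bar D_b-P_xD-\theta\,\mathrm{Var}_x(D)\big)_+,\qquad\Psi_{x,n,B}(D)=\frac{\theta n}B\sum_{b=1}^Bg_b.$$

Consider a visit to $x$ in a late episode $k$, with a dataset of size $n\ge1$. Put $w=\sigma(x)\sqrt n$ and $D=D^k_{h+1}$. Let $B$ be the least element of $\mathcal B$ such that

$$\lambda_k\omega(x)e^{-B/256}\le w+H.\tag{7}$$

It exists because $\lambda_k\le He^\kappa$ and $\max\mathcal B\ge2^{10}\kappa$. If $B>n$, then $nf^k(x)\le HB\le CH\kappa$.

Suppose now that $B\le n$ and $e^k(x)>0$. Let $\tilde\mu=\ell(x)+P_x\tilde V_{h+1}^k=Q^\star(x)-P_xD$. Then $\tilde V_h^k(s)<\tilde\mu\le V_h^{\pi^k}(s)\le H$. So neither truncation is active, and $\tilde V_h^k(s)$ equals the estimate (2) computed at $x$. By monotonicity and (7),

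$$\tilde V_h^k(s)\ge q_B\big((Y_i-D(s_i'))_i\big)-\frac{w+H}n.$$

Fewer than $B/128$ batches have $|\bar Y_b-Q^\star(x)|>T_{x,n,B}$. Fewer than $B/128$ have $g_b>(128/B)\sum_{b'}g_{b'}$. Every remaining batch satisfies $\bar Y_b-\bar D_b\ge\tilde\mu-z$, where

$$z=T_{x,n,B}+\theta\,\mathrm{Var}_x(D)+\frac{128\,\Psi_{x,n,B}(D)}{\theta n}.$$

The $(B/64)$-th smallest batch average is therefore at least $\tilde\mu-z$. After multiplication by $m/(m+1)$ it is at least $\tilde\mu-z-HB/n$. Consequently,

$$nf^k(x)\le\big(nT_{x,n,B}+w-n\phi_k\epsilon(x)\big)_++\frac{128}\theta\Psi_{x,n,B}(D)+CH\kappa.$$

Since $n\tau_{x,n,B}=52w\sqrt B$ and $\phi_k\ge1$,

$$nf^k(x)\le\underbrace{\Big(53w\sqrt B-\frac{n\phi_k\epsilon(x)}2\Big)_+}_{\text{(a)}}+\underbrace{n\Big(T_{x,n,B}-\tau_{x,n,B}-\frac{\epsilon(x)}2\Big)_+}_{\text{(b)}}+\underbrace{\frac{128}\theta\Psi_{x,n,B}(D)}_{\text{(c)}}+CH\kappa.\tag{8}$$

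This also holds when $e^k(x)=0$.

Block $(x,n)$ serves at most $2n$ visits. The sum of $f^k(x)$ over its late visits is thus at most twice the largest value of $nf^k(x)$ among them. Empty datasets and the terms $CH\kappa$ contribute at most $HX+CHXJ\kappa\le CR$ in total. It remains to sum, over blocks, the largest values of (a), (b) and (c).

**Step 2: term (a).** This term vanishes if $\sigma(x)=0$. Otherwise let $\eta=\eta(x)=\sigma^2(x)/\epsilon(x)$, so that $n\epsilon(x)=w^2/\eta$. Write $\phi_k=y^{3/2}$ with $y\ge1$. Then $\lambda_k\le\bar Ge^{\iota y}$.

Either $B=\min\mathcal B\le2^{11}\iota$, or (7) fails for $B/2$. In both cases

$$B\le2^{11}\iota y+512\log_+\big(\bar G\omega(x)/w\big).$$

Using $\log_+t\le t$, we obtain for a universal constant $C_1$

$$\text{(a)}\le\Big(C_1w\sqrt{\iota y}-\frac{y^{3/2}w^2}{4\eta}\Big)_++\Big(C_1\sqrt{w\,\bar G\omega(x)}-\frac{w^2}{4\eta}\Big)_+.$$

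As $n$ varies, $w$ runs through a geometric progression with ratio $\sqrt2$.

- Put $t=w/(\eta\sqrt\iota)$. The first summand vanishes unless $yt<4C_1$. For every $y\ge1$ it is therefore at most $C\eta\iota\sqrt t\,\mathbf 1\{t<4C_1\}$. This bound sums over $n$ to at most $C\eta\iota$.
- The second summand vanishes unless $w\le C\eta^{2/3}(\bar G\omega(x))^{1/3}$. It sums over $n$ to at most $C\eta^{1/3}(\bar G\omega(x))^{2/3}$.

By Hölder's inequality and Lemma 6, the total over all rows is at most

$$C\iota\sum_x\eta(x)+C\Big(\sum_x\eta(x)\Big)^{1/3}\bar G^{2/3}\le CR+CR^{1/3}\bar G^{2/3}.$$

**Step 3: term (b).** Let $\Xi_1$ be the sum of (b) over all $x$, $n$ and $B\le n$. Lemmas 1 and 6 give $\mathbb E\,\Xi_1\le(\delta/16)\sum_x\sigma^2(x)/\epsilon(x)\le C\delta R$. So $\Xi_1$ is small by Markov's inequality.

**Step 4: term (c).** We adapt the counting argument of Zhang et al. [2024]. Fix a function $D$ with values in $[-H,H]$. Since $e^t\le1+t+t^2$ for $|t|\le1$, a batch of size $m$ satisfies

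$$\mathbb E\exp\big(\theta m(\bar D_b-P_xD-\theta\,\mathrm{Var}_x(D))\big)\le1.$$

The batches are independent and $e^{t_+}\le1+e^t$. Hence

$$\mathbb E\exp\Psi_{x,n,B}(D)\le2^B.\tag{9}$$

Define $D^{\mathbf n,\lambda}$ from $\hat V^{\mathbf n,\lambda}$ and $\pi^{\mathbf n,\lambda}$ in the same way as $D^k$. A *schedule* assigns to each block $(x,n)$ either nothing or a triple $(\mathbf n,\lambda,B)$ with $B\le n$. We require the assigned size vectors to form a chain in the coordinatewise order. The *score* of a schedule is the sum of $\Psi_{x,n,B}(D_{h+1}^{\mathbf n,\lambda})$ over its assigned blocks.

Fix a schedule and condition on all blocks at steps after $h$. The score's terms at those later steps are then determined, and so are the functions used at step $h$. The terms at step $h$ use distinct blocks, so they are conditionally independent and satisfy (9). Integrating out steps $1,2,\dots,H$ in this order gives

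$$\mathbb E\,e^{\mathrm{score}}\le2^{XJ\max\mathcal B}\le e^{CX\kappa^2}.$$

Every chain extends to a maximal chain, which raises one coordinate at a time. There are at most $X^{XJ}$ maximal chains, each with at most $XJ+1$ elements. The number of schedules is therefore at most

$$X^{XJ}\big((XJ+1)J|\mathcal B|+1\big)^{XJ}\le e^{CX\kappa^2}.$$

The largest score $Z$ thus satisfies $\mathbb Ee^Z\le e^{CX\kappa^2}$. Since $X\kappa^2/\theta\le CR$, Jensen's and Markov's inequalities show that $\Xi_2=Z/\theta$ is small.

The size vectors of an actual run form a chain. Choosing for each block the visit that maximizes (c) therefore defines a schedule. The total contribution of (c) is at most $C\Xi_2$.

**Step 5: from visits to expectations.** Let $x_h^k$ be the row visited at step $h$ of episode $k$, and put

$$\xi_k=\mathbf 1\{k\text{ late}\}\,H^{-2}\sum_hf^k(x_h^k)\in[0,1].$$

Given the past, its mean is $\bar\xi_k=\mathbf 1\{k\text{ late}\}F_k/H^2$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E\exp\sum_k(\bar\xi_k/2-\xi_k)\le1$. Since $H^2\iota\le R$, the variable $\Xi_3=H^2\big(\sum_k(\bar\xi_k/2-\xi_k)\big)_+$ is small. Moreover,

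$$\sum_{k\text{ late}}F_k\le2\sum_{k\text{ late}}\sum_hf^k(x_h^k)+2\Xi_3.$$

Steps 1–4 bound the double sum, which completes the proof. ∎

### 6.3 Proof of Lemma 9 (Noise)

Let $v_k=\mathrm{Var}_{\pi^k}(\mathsf L)$ and $\zeta=c\iota/R$. Then $\zeta H\le c/\Phi\le1$, so both processes $\exp(\pm\zeta M_k-\zeta^2\sum_{j\le k}v_j)$ are supermartingales. By Ville's inequality, the variable

$$Z'=\max_{0\le k\le K}\Big(\zeta|M_k|-\zeta^2\sum_{j\le k}v_j\Big)$$

satisfies $\Pr(Z'>t)\le2e^{-t}$. Thus $\Xi_4=Z'/\zeta$ is small, and $\bar M\le\zeta\sum_kv_k+\Xi_4$.

The first part of Lemma 6 implies $\sigma^2(x)\le8R\epsilon(x)/(c\iota)$ for each row. The second part then gives

$$\zeta\,\mathrm{var}(\pi)\le8c\,\big(2R/K+\beta\,\mathrm{gap}(\pi)\big).$$

By Lemma 11, $v_k\le2\,\mathrm{var}(\pi^k)+4H\,\mathrm{gap}(\pi^k)$. Using (4),

$$\zeta\sum_kv_k\le32cR+(16c\beta+4\zeta H)\,\mathrm{regret}_K\le R+\frac{20c}\Phi\,\mathrm{regret}_K.\qquad∎$$

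## A Additional Proofs

### A.1 Proof of Lemma 1 (Multi-Size QoM)

The case $\sigma=0$ is immediate, so assume $\sigma>0$ and hence $\mu>0$. Fix $n$ and $B$, and write $T=T_{n,B}$ and $\tau=\tau_{n,B}$.

By Feige's inequality, each batch satisfies $m\bar Y_b/(m+1)<\mu$ with probability at least $1/13$. If $q_B>\mu$, fewer than $B/64$ batches do so. The multiplicative Chernoff bound gives

$$\Pr(q_B>\mu)\le\exp\Big(-\frac B{26}\Big(1-\frac{13}{64}\Big)^2\Big)\le e^{-B/64}.$$

Let $r=B/128$. We apply Chebyshev's inequality to each batch and use $128e\le52^2e^{-2}$. For $t\ge\tau$,

$$\Pr(T>t)\le\binom Br\Big(\frac{\sigma^2}{mt^2}\Big)^r\le\Big(\frac{128e\,\sigma^2}{mt^2}\Big)^r\le e^{-B/64}(\tau/t)^4.$$

Also $q_B\le\mu+T$. Hence each of $\xi=q_B-\mu$ and $\xi=T-\tau$ satisfies $\Pr(\xi>t)\le e^{-B/64}\min\{1,(\tau/t)^4\}$ for all $t>0$. Integrating from $z>0$,

$$\mathbb E(\xi-z)_+\le\frac43e^{-B/64}\,\frac{\tau^2}z\,\min\Big\{\frac z\tau,\frac\tau z\Big\}.\tag{10}$$

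For the first claim, bound the positive part of the maximum in (2) by the sum of the positive parts over $B$. Apply (10) with $z=\rho e^{-B/256}/n$, for which $\tau^2/z=52^2\sigma^2Be^{B/256}/\rho$. For the second claim, apply (10) with $z=\epsilon$, for which $n\tau^2/z=52^2\sigma^2B/\epsilon$.

In both cases $\tau/z$ changes by a factor of $\sqrt2$ when $n$ doubles. The minimum in (10) therefore sums over $n$ to at most $2/(1-2^{-1/2})<7$. Every $B\in\mathcal B$ satisfies $B\ge2048$ and $e^{-B/256}\le e^{-8}\delta$. Both claims now follow from

$$\frac{28}3\,52^2\sum_{B\in\mathcal B}Be^{-3B/256}\le\frac{28}3\,52^2\cdot4096\,e^{-24}\,\delta<\frac\delta{32}.\qquad∎$$

### A.2 Variance Manipulation

The next two lemmas are variants of standard total-variance arguments [Azar et al., 2017, Zhou et al., 2023].

**Lemma 10.** *Let $\pi$ be a policy. Let $D_h$ take values in $[-H,H]$, with $D_{H+1}=0$. Suppose $D_h(s)\le P_xD_{h+1}+g(x)$ for all $x=(s,\pi_h(s),h)$, where $g\ge0$. Then*

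$$\sum_xd^\pi(x)\mathrm{Var}_x(D_{h+1})\le4H\langle d^\pi,g\rangle-2HD_1(s_1).$$

*Proof.* Let $E_h=D_h+H\in[0,2H]$. Then $E_h(s)^2-(P_xE_{h+1})^2\le4Hg(x)$, so

$$\mathrm{Var}_x(D_{h+1})\le P_x(E_{h+1}^2)-E_h(s)^2+4Hg(x).$$

Summed against $d^\pi$, the first two terms telescope to $H^2-(H+D_1(s_1))^2\le-2HD_1(s_1)$. ∎

**Lemma 11.** *Every policy $\pi$ satisfies*

$$\mathrm{Var}_\pi(\mathsf L)\le2\,\mathrm{var}(\pi)+4H\,\mathrm{gap}(\pi),\qquad\mathrm{var}(\pi)\le\min\{2\mathrm{Var}_\pi(\mathsf L),HV^\star\}+4H\,\mathrm{gap}(\pi).$$

*Proof.* Along a trajectory of $\pi$, let $\Delta_h=Q^\star(x_h)-V_h^\star(s_h)\ge0$ and $\Delta=\sum_h\Delta_h$. Then

$$\mathsf L-\Delta-V^\star=\sum_h\big(L_h+V_{h+1}^\star(s_{h+1})-Q^\star(x_h)\big).$$

The right side is a sum of martingale differences, so $\mathrm{Var}_\pi(\mathsf L-\Delta)=\mathrm{var}(\pi)$.

Given the trajectory up to $s_h$, the sum $\sum_{j\ge h}\Delta_j$ has mean $V_h^\pi(s_h)-V_h^\star(s_h)\le H$. Hence

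$$\mathbb E\Delta^2\le2\,\mathbb E\sum_h\Delta_h\sum_{j\ge h}\Delta_j\le2H\,\mathrm{gap}(\pi).$$

The two comparisons between variances follow from $\mathrm{Var}(Y+Y')\le2\mathrm{Var}(Y)+2\mathrm{Var}(Y')$. Finally, since $\mathsf L,\Delta\ge0$,

$$\mathrm{var}(\pi)\le\mathbb E\mathsf L^2+\mathbb E\Delta^2\le HV^\star+3H\,\mathrm{gap}(\pi).\qquad∎$$

### A.3 Existing Results

- **Feige's inequality** [Feige, 2004, Theorem 1]. If $Y_1,\dots,Y_m$ are independent and nonnegative with means at most $1$, then $\Pr(\sum_iY_i<\sum_i\mathbb EY_i+1)\ge1/13$.
- **Minimax theorem** [Sion, 1958]. Let $g(t,d)$ be continuous, convex in $t$ on a convex set, and concave in $d$ on a compact convex set. Then $\inf_t\max_dg=\max_d\inf_tg$.
- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $e^t$ with probability at most $e^{-t}$.

## B Variance Profiles: Proof of Theorem 4

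### B.1 Upper Bound

Run Algorithm 1 with $\delta=1$ and

$$\omega(x)=\frac1{2X}+\frac{\bar\sigma^2(x)}{2\,\|\bar\sigma_h\|_2\,\Sigma},\qquad x=(s,a,h).$$

On $\mathcal M(\bar\sigma)$ we have $\Gamma\le\Sigma$ and $\nu\le\sum_xd^{\pi^\star}(x)\,2\|\bar\sigma_h\|_2\Sigma=2\Sigma^2$. Theorem 2 with $\gamma=\sqrt2\,\Sigma$ has $\Phi=1$, which gives the claim. ∎

### B.2 Lower Bound

Define

$$v_h(s)=\sum_a\bar\sigma^2(s,a,h),\qquad p_h(s)=\frac{v_h(s)}{\|\bar\sigma_h\|_2^2},\qquad\varepsilon_h=\frac{\|\bar\sigma_h\|_2}{8\sqrt K}\le\frac{\bar\sigma_{\min}}8.$$

The state at step $h$ is drawn from $p_h$, regardless of the past. The loss at row $x$ takes the two values $b_h\pm\bar\sigma(x)/2$, where $b_h=\max_{s,a}\bar\sigma(s,a,h)/2$. Losses are thus nonnegative and total at most $H$.

We draw the mean losses independently for each reachable $(s,h)$. Let $a_0$ minimize $\bar\sigma(s,\cdot,h)$, and let $v'=\sum_{a\ne a_0}\bar\sigma^2(s,a,h)\ge v_h(s)/2$.

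- With probability $1/2$ we use the *null*: action $a_0$ has mean $b_h-\varepsilon_h$, and all others have mean $b_h$.
- Otherwise we draw $a\ne a_0$ with probability $\bar\sigma^2(s,a,h)/v'$, and modify the null by lowering the mean of $a$ to $b_h-2\varepsilon_h$.

In every resulting MDP, $V_{h+1}^\star$ varies over states by at most $\varepsilon_{h+1}$, where $\varepsilon_{H+1}=0$. So $\sigma^2(x)\le\bar\sigma^2(x)/4+\varepsilon_{h+1}^2\le\bar\sigma^2(x)$, and the MDP belongs to $\mathcal M(\bar\sigma)$.

Fix $(s,h)$ and the means at all other pairs. Let $N_a$ count the visits to $(s,a,h)$, so that $\sum_a\mathbb EN_a=Kp_h(s)$. For $0\le z\le1/4$, the divergence of $\mathrm{Ber}(1/2)$ from $\mathrm{Ber}(1/2-z)$ is at most $4z^2$. By the chain rule, the divergence of the null from alternative $a$ is at most

$$16\,\varepsilon_h^2\,\mathbb E_{\rm null}[N_a]/\bar\sigma^2(s,a,h).$$

Its average over the alternatives is at most $16\varepsilon_h^2Kp_h(s)/v'\le1/2$. By convexity and Pinsker's inequality, the null and the mixture of alternatives are within total variation $1/2$.

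Let $Z$ be the fraction of episodes with $\pi_h^k(s)\ne a_0$. The state distribution does not depend on the policy, so the regret is a sum of contributions from the pairs $(s,h)$. This pair contributes at least $Kp_h(s)\varepsilon_hZ$ under the null, and at least $Kp_h(s)\varepsilon_h(1-Z)$ under any alternative. Its average contribution is therefore at least $Kp_h(s)\varepsilon_h/4$. Summing over $(s,h)$ gives $\Sigma\sqrt K/32$. ∎

### B.3 Learning the Weights

Take $\delta=1$ and fix $H,S,A$. Describe an MDP by $\vartheta=(\vartheta_x)_x$, where $\vartheta_x$ lists $P_x$ and the first two moments of the loss. These parameters range over a compact product of simplices and intervals. On this set, the quantities

$$\alpha_\vartheta^\pi(x)=d^\pi(x)\big(\mathbb E_xL^2-\ell(x)^2+\mathrm{Var}_x(V_{h+1}^\star)\big)$$

are continuous in $\vartheta$. For the true MDP they equal $d^\pi(x)\sigma^2(x)$.

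The algorithm first plays uniformly random actions for $K_1=\lceil X\kappa\rceil$ episodes. It forms the empirical parameter $\hat\vartheta$, using fixed defaults at unvisited rows, and chooses

$$\hat\omega\in\arg\min_{\omega\in\mathcal W}\max_\pi\sum_x\alpha_{\hat\vartheta}^\pi(x)/\omega(x).$$

It then runs Algorithm 1 on fresh data with inputs $K$ and $\hat\omega$, stopping when the episodes run out.

For $d\in\Omega$, let $\omega$ be the equal mixture of the uniform weights and the weights proportional to $\sigma\sqrt d$. (If $\sigma\sqrt d$ vanishes, take uniform weights.) Then $\sum_xd(x)\sigma^2(x)/\omega(x)\le2\Gamma^2$. By the minimax theorem, a single $\omega\in\mathcal W$ satisfies this bound for all $d$.

Let $\xi(\vartheta,\vartheta')=\max_\pi\|\alpha_\vartheta^\pi-\alpha_{\vartheta'}^\pi\|_1$. Since all weights are at least $1/(2X)$, the weights $\hat\omega$ have $\nu\le2\Gamma^2+4X\xi(\vartheta,\hat\vartheta)$. We apply Theorem 2 conditionally on $\hat\vartheta$, with $\gamma^2$ equal to this bound, so that $\Phi=1$. Jensen's inequality gives

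$$\mathbb E\,\mathrm{regret}_K\le C\sqrt{K\big(\Gamma^2+X\,\mathbb E\,\xi(\vartheta,\hat\vartheta)\big)}+CH^2SA\kappa^2.$$

It remains to show that $\mathbb E\,\xi\to0$ uniformly in $\vartheta$. Let $p_\vartheta(x)$ be the probability of visiting $x$ under uniform actions, and define

$$\mathrm{dist}(\vartheta,\vartheta')=\sum_xp_\vartheta(x)\|\vartheta_x-\vartheta_x'\|_1.$$

If $\mathrm{dist}=0$, the two parameters agree on all reachable rows, and so $\xi=0$. Both functions are continuous on a compact set. Hence for every $\varepsilon>0$ there is a $C_\varepsilon$, depending only on $\varepsilon,H,S,A$, such that $\xi\le\varepsilon+C_\varepsilon\,\mathrm{dist}$.

Row $x$ receives $N\sim\mathrm{Bin}(K_1,p_\vartheta(x))$ samples, which are i.i.d. given $N$. For a constant $C'$ depending only on $H$ and $S$, every reachable row therefore satisfies

$$\mathbb E\|\vartheta_x-\hat\vartheta_x\|_1\le C'\,\mathbb E(N+1)^{-1/2}\le C'\big(K_1p_\vartheta(x)\big)^{-1/2}.$$

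Thus $\mathbb E\,\mathrm{dist}(\vartheta,\hat\vartheta)\le C'X/\sqrt{K_1}$. Since $K_1\to\infty$ as $K\to\infty$, the claim follows. ∎
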